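# On the Selection of the Most Accurate Pattern by Tsetlin Machines under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Tsetlin Machine (TM) clause trained on noisy labels never stops moving, and it has not been known which of several competing patterns it prefers. We answer this question for the unmodified one-clause TM on any number of bits. Once the granularity parameter $s$ exceeds an explicit threshold, a pattern of accuracy $\eta$ has long-run weight $\rho(\eta)^{N+o(N)}$ relative to the patterns connected to it. Here $N$ is the depth of the automata and $\rho(\eta)=(2s-1)\eta/(s-\eta)$. The frequency of the pattern does not enter the exponent. For data of full support with a connected positive class, the clause therefore finds a globally most accurate pattern, however rare, and we determine the exact error exponent at every training horizon beyond $N^2$. A small admixture of random samples removes both assumptions. We also show that the published one-bit condition for capturing a rare pattern is insufficient, and we prove a corrected condition for $n$ bits.

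## 1 Introduction

The Tsetlin Machine (TM) [1] learns conjunctive clauses from binary data. Each literal of a clause is controlled by a Tsetlin Automaton (TA) [2], a counter with $2N$ states. The clauses can be read as rules. However, the updates are not derived from a loss function [9], so it is unclear in what sense a learned rule is a good one.

Zhang, Jiao, Granmo and Goodwin [3] began the convergence analysis of the TM with one clause and one input bit. Besides noise-free convergence, they made a stronger claim: with a suitable $s$, a clause finds arbitrarily rare patterns and prefers the more accurate of two incompatible ones. Their argument freezes one TA and examines the drift of the other. This identifies locally stable clauses, but it does not compare their lifetimes.

Later work treats the noise-free XOR, AND and OR operators [4], [5]. Zhang, Jiao and Granmo [6] extend the analysis to $k$ bits and show that wrong labels prevent exact convergence. Belaid et al. [7] analyze a modified learner whose literals are updated independently. Helin et al. [8] relate vote sums to class probabilities through a balance argument and experiments. To our knowledge, none of these determines how a noisy clause divides its time among competing patterns, even for one bit.

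In this article we find that law. The objective that the clause maximizes is

$$\rho(\eta)=\frac{(2s-1)\eta}{s-\eta},\tag{1}$$

where $\eta$ is the accuracy of the pattern. The depth $N$ acts as an inverse temperature.

- Theorem 1 compares the long-run probabilities of two patterns under an arbitrary data distribution.
- Theorem 2 proves global selection of the most accurate pattern, with matching upper and lower bounds at finite and infinite horizons.
- Theorem 3 gives a window of $s$ in which the clause itself converges to that pattern, however rare it is.
- Proposition 1 shows that the window given in [3] is too wide.

The mechanism is one that a frozen analysis misses. When $s$ is too large for a pattern to be stable in the sense of [3], the pattern is not forgotten. Instead, the clause *blinks* between the pattern and a contradiction. The fraction of time it is switched on is inversely proportional to the frequency of the pattern, and this cancels the frequency exactly.

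Several general ideas are borrowed. The reduction of a game of deep automata to rare transitions between plays goes back to Volkonskii [10] and Gurvich [11], and parallels Freidlin–Wentzell theory [12]. We use fluid limits as in Dai [13], together with standard exponential changes of measure. Our finite-horizon formula has the form familiar from Bouchaud's trap model [14]. No theorem from these works is assumed.

Section 2 reviews the training process. Section 3 states and proves the results, and Section 4 concludes.

## 2 Review of the Tsetlin Machine

### 2.1 Tsetlin Automata and clauses

An input $x\in\{0,1\}^n$ has $2n$ literals, and $\bar l$ denotes the negation of the literal $l$. We number the states of the TA for $l$ by a *height* $z_l\in\{-N+1,\dots,N\}$. The literal is included when $z_l\ge1$.

The clause $C$ is the conjunction of the included literals, and the empty clause has value 1. We say that $C$ *covers* $x$ if $C(x)=1$. The conjunction of the $n$ literals that are true in $x$ is denoted by $C_x$.

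### 2.2 The training process in the $n$-bit case

As in [3], there is one clause and no voting target. Fix $s>1$. At each step we draw a sample $(X,Y)$ from a fixed distribution and a coin $B_l\sim\mathrm{Bernoulli}(1/s)$ for each literal, all independently. The Type I and Type II Feedback tables of [1], [3] amount to

$$z_l\leftarrow z_l+C(X)\,\mathbf 1\{l(X)=Y\}-Y B_l,\tag{2}$$

followed by clipping to $\{-N+1,\dots,N\}$. Indeed, on a positive sample a true literal of a firing clause rises with probability $(s-1)/s$, and any other literal falls with probability $1/s$. On a negative sample the false literals of a firing clause rise.

The initial heights are independent and uniform on the exclude states. We write $Z_k$ for the vector of heights after $k$ steps. Let $\mathcal S$ be the support of $X$, and put

$$p(x)=P(X=x,Y=1),\quad q(x)=P(X=x,Y=0),\quad \eta(x)=\frac{p(x)}{p(x)+q(x)},\quad \theta=\frac{P(Y=1)}{s}.$$

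For a clause $C$, let $p(C)$ and $q(C)$ be the sums over the inputs it covers. Before clipping, the mean increment of $z_l$ is $A_l(C)-\theta$, where

$$A_l(C)=p(C\wedge l)+q(C\wedge\bar l).$$

Heights rise only when the clause covers $X$, and then all literals false in $X$ have height at most 0. Hence the following property holds at all times:

$$\text{for some }x\in\mathcal S,\text{ every literal false in }x\text{ has height at most }1.\tag{3}$$

A *state* will always mean a vector of heights satisfying (3).

## 3 Analytical Procedure and Main Results for the $n$-bit Case

### 3.1 The selection law

A *pattern* is an input $x\in\mathcal S$ whose *accuracy* $\eta(x)$ exceeds $1/2$. We assume that the set $\mathcal G$ of patterns is nonempty. For $n=1$, the two possible patterns are IDENTITY and NOT. The precision of any conjunction is an average of values of $\eta$, so a most accurate pattern maximizes precision over all conjunctions.

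Two patterns are *adjacent* if they differ in one bit. Paths and connectedness refer to this relation. A pattern is *resolved* if $q(x)>\theta$, that is, if $s>P(Y=1)/q(x)$.

The TM *holds* $x$ when its state lies in

$$W_x=\{z:\ z_l\ge2\text{ for every literal }l\text{ true in }x\}.$$

By (3), the literals false in $x$ then have height at most 1. Thus the sets $W_x$ are disjoint, and in $W_x$ the clause is either $C_x$ or contradictory.

A *forced step toward* a pattern $x$ is a step with sample $(x,1)$ in which $B_l=1$ exactly for the literals false in $x$. Its probability is a positive constant. Repeated forced steps lead from every state to one fixed state and keep the chain there. So the law of $Z_k$ converges to a unique stationary law $\pi$. We also put

$$\pi_H(U)=\frac1H\sum_{k<H}P(Z_k\in U),\qquad \pi_\infty=\pi .$$

We write $f\lesssim g$ if $f\le e^{o(N)}g$ as $N\to\infty$, and $f\approx g$ if both $f\lesssim g$ and $g\lesssim f$. The $o(N)$ term may depend on $n$, $s$ and the data distribution, but not on $H$ or on a starting state. Let $\rho_x=\rho(\eta(x))$ and $\rho_*=\max_{x\in\mathcal G}\rho_x$. The function $\rho$ is strictly increasing, and $\rho(1/2)=1$.

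**Theorem 1.** *For any data distribution and any $s>1$, let $x$ and $x'$ be distinct resolved patterns.*

1. *If they are joined by a path of resolved patterns, then*
$$\frac{\pi(W_x)}{\pi(W_{x'})}\approx\Big(\frac{\rho_x}{\rho_{x'}}\Big)^N.$$
2. *With or without such a path,*
$$\frac{\pi(W_x)}{\pi(W_{x'})}\lesssim\Big(\frac{\eta(x)}{(1-\eta(x))\,\rho_{x'}}\Big)^N.$$
3. *As $N\to\infty$, we have $\pi(C=C_x\mid W_x)\to\theta/q(x)$.*

For a global statement we must also exclude traps in which no pattern is held. We do so in two settings:

- **(a)** $\mathcal S=\{0,1\}^n$, and $\eta(x)\ne1/2$ for all $x$.
- **(b)** $\mathcal S$ is arbitrary, and $\mathcal S=\mathcal G$.

Setting (b) is the direct analogue of the competing case of [3], with any number of competitors.

**Theorem 2.** *Assume (a) or (b). Suppose that $\mathcal G$ is connected and $s>P(Y=1)/\min_{x\in\mathcal S}q(x)$. Then, for every pattern $x$ and uniformly in $N^2\le H\le\infty$,*

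$$\pi_H(W_x)\approx\frac{\min(H,\rho_x^N)}{\min(H,\rho_*^N)},\qquad \pi_H(\text{no pattern is held})\lesssim\frac1{\min(H,\rho_*^N)}.\tag{4}$$

*In particular, $\pi(W_x)\approx(\rho_x/\rho_*)^N$. In the long run, the TM holds a most accurate pattern except with probability exponentially small in $N$.*

In setting (a), $\mathcal G$ is connected whenever the Bayes classifier is a monotone function, a conjunction or a halfspace.

The clause in Theorem 2 keeps blinking, and the selected pattern is read from the heights. The next theorem makes the clause itself converge. Define

$$r_x=\frac{(s-1)p(x)}{s\theta-p(x)}\in(0,\infty],\qquad \lambda_x=\min(\rho_x,r_x).$$

Cross-multiplication shows that $\rho_x\le r_x$ is equivalent to $\theta\le(p(x)+q(x))(s-1+\eta(x))/(2s-1)$. Hence, for a pattern $x$,

$$2\theta\le p(x)+q(x)\quad\Longrightarrow\quad\lambda_x=\rho_x.\tag{5}$$

This applies to every resolved pattern.

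**Theorem 3.** *Assume (a), and let $\mathcal G$ be connected. Let $x^*$ be the unique most accurate pattern, with $\eta(x^*)<1$. Suppose that*

$$q(x^*)<\theta<\min_{x\ne x^*}\min\{q(x),\ q(x^*)+p(x)\},\tag{6}$$

*and that $r_{x^*}$ exceeds 1 and exceeds $\rho_x$ for every other pattern $x$. Then $\pi(C=C_{x^*})\to1$ as $N\to\infty$.*

By (5), the condition on $r_{x^*}$ is automatic when $2\theta\le P(X=x^*)$.

The proofs estimate how long a pattern is held, how it is left, and how one is found. Throughout, a state is *$\delta$-ready* for a pattern $x$ if the literals true in $x$ have heights at least $-\delta N$ and the others have heights at most $\delta N$. From such a state, $2\lceil\delta N\rceil+2$ forced steps lead into $W_x$. This has probability $e^{-O(\delta N)}$.

### 3.2 Fluid paths

We will steer the chain by changing some coins very slightly. Fix $\delta>0$ and $0\le\varepsilon<\theta$. A literal $l$ is *protected* according to one of two rules:

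- **Rule 1:** $z_l/N<-\delta$.
- **Rule 2:** $(z_l+z_{\bar l})/N<-\delta$.

Under the auxiliary law $Q^\varepsilon$, the coin of a protected literal has success probability $(\theta-\varepsilon)/(s\theta)$. Its mean increment is then $A_l(C)-\theta+\varepsilon$. This law is only a proof device.

A trajectory of $\lceil t_1N\rceil$ steps is *typical* if, for every literal and at every time, the sum of the unclipped increments is within $N^{2/3}$ of the sum of their conditional means under $Q^\varepsilon$.

**Lemma 1.** *Fix $\varepsilon$ and $t_1$. For large $N$ and from every state, the true chain follows a typical trajectory with probability at least $\frac14e^{-O(\varepsilon^2t_1N)}$. The implied constant does not depend on $\varepsilon$ or $t_1$. For $\varepsilon=0$ the probability tends to 1, uniformly in the state.*

*Every sequence of typical trajectories with $N\to\infty$ has a subsequence along which $Z_{\lfloor tN\rfloor}/N$ converges uniformly to a Lipschitz path $\zeta(t)$. Along it, the rescaled occupation time of each clause $C$ converges to $\int_0^t w_C$, where $w_C\ge0$ and $\sum_Cw_C=1$. For almost every $t$:*

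1. *A clause of positive weight includes every literal with $\zeta_l>0$ and no literal with $\zeta_l<0$.*
2. *We have $\zeta_l'=a_l-\theta_l+\xi_l$, where $a_l=\sum_Cw_CA_l(C)$. The term $\xi_l$ is nonnegative at $\zeta_l=-1$, nonpositive at $\zeta_l=1$, and zero elsewhere.*
3. *We have $\theta-\varepsilon\le\theta_l\le\theta$. Moreover, $\theta_l=\theta-\varepsilon$ when the quantity in the rule is below $-\delta$, and $\theta_l=\theta$ when it is above $-\delta$.*

**Proof:** By Azuma's inequality, the event $F$ of being typical satisfies $Q^\varepsilon(F)\to1$. Each step contributes at most $2n\varepsilon^2/((s-1)\theta^2)$ to the relative entropy of $Q^\varepsilon$ with respect to $P$. The probability bound follows from the data processing inequality, which gives

$$\mathrm{KL}(Q^\varepsilon\|P)\ge Q^\varepsilon(F)\log\frac1{P(F)}-\log2.$$

The heights, occupation times, protected times and cumulative clipping corrections each change by at most one per step. By the Arzelà–Ascoli theorem, their rescaled versions converge along a subsequence. Typicality gives the equation in item 2 in integrated form. The remaining assertions hold because a strict inequality for $\zeta(t)$ persists near $t$ for all large $N$. ∎

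We call such a limit a *fluid path*. Statements about its derivatives and weights are meant almost everywhere. A literal is called positive, zero or negative according to its fluid height. An input in $\mathcal S$ is *active* if a clause of positive weight covers it.

Put $\alpha=\sum_Cw_Cp(C)$ and $\beta=\sum_Cw_Cq(C)$. Then

$$a_l+a_{\bar l}=\alpha+\beta,\qquad\text{and}\qquad \zeta_l>0\ \Longrightarrow\ a_l=\alpha,\ a_{\bar l}=\beta.\tag{7}$$

Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. We use this fact to differentiate maxima and minima. It also gives

$$\zeta_l=0\ \Longrightarrow\ a_l=\theta_l.\tag{8}$$

### 3.3 Holding a pattern

In this subsection and the next, fix a pattern $x$ with $\eta=\eta(x)<1$. For bit $i$, let $u_i$ be the height of the literal true in $x$, and let $v_i$ be the height of its negation. Let $\varphi(y)=E[y^{B_l}]=(s-1+y)/s$.

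Consider a product $h$ of $d$ distinct factors $\kappa^{-u_i}$ and $d$ distinct factors $\tau^{-v_j}$. Let $R$ be the random factor by which one unclipped step from a state in $W_x$ multiplies $h$.

**Lemma 2.** *For each $1\le d\le n$ there are $\kappa>1>\tau>0$ such that*

$$\varphi(\kappa)\varphi(\tau)=1,\qquad \eta\kappa^{-d}+(1-\eta)\tau^{-d}=1.\tag{9}$$

*They satisfy $\kappa^d\le\eta/(1-\eta)$, and $E[R]=1$ at every state of $W_x$. For $d=1$ we may take $\kappa=\rho(\eta)$ and $\tau=\rho(1-\eta)$.*

**Proof:** By the first equation, the coins contribute a factor of conditional mean 1 on every sample. In $W_x$ the clause can fire only on $x$. Therefore

$$E[R]=1+C(x)\big[p(x)(\kappa^{-d}-1)+q(x)(\tau^{-d}-1)\big],$$

which equals 1 by the second equation. Note that the frequency of $x$ plays no role in (9).

For existence, follow the curve $\varphi(\kappa)\varphi(\tau)=1$ from $(1,1)$ with $\kappa$ increasing. The left side of the second equation starts at 1 with derivative $d(1-2\eta)<0$. It tends to infinity as $\tau\downarrow0$, so it returns to 1.

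Next, $s^2=(s-1+\kappa)(s-1+\tau)\ge(s-1+\sqrt{\kappa\tau})^2$, so $\kappa\tau\le1$. Hence $\eta\kappa^{-d}+(1-\eta)\kappa^d\le1$, which forces $\kappa^d\le\eta/(1-\eta)$.

The case $d=1$ follows by applying the identities

$$\varphi(\rho(\eta))=\frac{s-1+\eta}{s-\eta},\qquad \frac{\eta}{\rho(\eta)}=\frac{s-\eta}{2s-1}$$

to both $\eta$ and $1-\eta$. ∎

**Lemma 3.** *Let $1<\kappa<\lambda_x$. There is $c'>0$ such that, for large $N$ and from every state of $W_x$, the chain stays in $W_x$ for $c'\kappa^N$ steps with probability at least $c'$.*

**Proof:** Write $\kappa=\rho(\eta)^\gamma$ with $0<\gamma<1$, and put $\tau=\rho(1-\eta)^\gamma$. We first ignore clipping. There is a constant $c>0$ for which both of the following hold.

- The mean one-step factor of $\kappa^{-u_i}\tau^{-v_j}$ is at most $1-c$ throughout $W_x$. This follows from Lemma 2 and the strict Jensen inequality, since the law of the factor depends only on whether $C=C_x$.
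- The mean one-step factor of $\kappa^{-u_i}$ is at most $1-c$ when $C=C_x$. Indeed, the probabilities that $u_i$ rises and falls are then in the ratio $r_x>\kappa$.

When the clause is contradictory, the second factor is at most $\kappa$, and some $v_j$ equals 1. Put

$$V=\sum_i\kappa^{-u_i}\Big(1+D\sum_j\tau^{-v_j}\Big),\qquad D=1+\kappa/c.$$

In either kind of state, the $i$th summand has unclipped drift at most $-c\kappa^{-u_i}$. Clipping at the bottom adds $O(\tau^N)\kappa^{-u_i}$, which this drift absorbs for large $N$. Clipping at the top adds $O(\kappa^{-N})$. So the drift of $V$ in $W_x$ is at most $O(\kappa^{-N})$.

Since $v_j\le1$, a bounded number of forced steps gives $V\le1/(4\kappa)$ without leaving $W_x$. On leaving $W_x$, some $u_i$ equals 1, so $V\ge1/\kappa$. By optional stopping, the probability of leaving in the next $k$ steps is at most $\frac14+O(k\kappa^{-N})$. ∎

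**Lemma 4.** *If $\lambda_x>1$ and $q(x)\ne\theta$, then $\pi(C=C_x\mid W_x)\to\min(1,\theta/q(x))$.*

**Proof:** Run the chain in stationarity. By Lemma 3, the mean length of a visit to $W_x$ is exponential in $N$. So the probability of entering or leaving $W_x$ at a given step is exponentially small relative to $\pi(W_x)$. A window of $t_1N$ steps therefore meets $W_x$ without lying inside it with probability $o(\pi(W_x))$. By Lemma 1, it suffices to find the weight $w$ of $C_x$ on fluid paths, with $\varepsilon=0$, of trajectories that stay in $W_x$.

On such a path, $\beta=wq(x)$, and every literal false in $x$ has $a_l=\beta$. If $\max_jv_j<0$, then $w=1$. If $\max_jv_j=0$, then $\beta=\theta$ by (8).

When $q(x)<\theta$, the second case is impossible, so $w=1$. When $q(x)>\theta$, the maximum reaches 0 within time $1/(q(x)-\theta)$ and stays there. From then on $w=\theta/q(x)$. Letting $t_1\to\infty$ completes the proof. ∎

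### 3.4 Leaving a pattern

The next lemma shows that the exponent of Lemma 3 is exact. It also shows that every adjacent pattern can be reached at this same cost.

**Lemma 5.** *Let $x$ be resolved, and let $x'$ be a pattern at Hamming distance $d\ge1$ from $x$. Take $\kappa,\tau$ from Lemma 2. From every state of $W_x$, the chain enters $W_{x'}$ within $N^2$ steps with probability $\gtrsim\kappa^{-dN}$.*

**Proof:** Fix small $\delta,\varepsilon>0$.

*Step 1: aligning the heights.* Make $\lceil\delta N\rceil$ forced steps toward $x$, so that every $u_j\ge\delta N$. Consider a fluid path from there under Rule 1.

While all $u_j$ are positive, each weighted clause is $C_x$ or contradictory. If all $v_j$ are negative, then $\beta=q(x)>\theta$. Otherwise $\beta=\theta$, by (7) and (8). In both cases $\alpha=\beta\eta/(1-\eta)\ge\theta+c$ for a constant $c>0$.

So each $u_j$ rises at rate at least $c$ until it reaches 1. Each $v_j$ rises at rate at least $\varepsilon$ while it is below $-\delta$. Take $t_1=1/c+1/\varepsilon$. By Lemma 1, with probability $e^{-O((\delta+\varepsilon)N)}$ the true chain reaches, in $O(N)$ steps, a state with

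$$u_j\ge(1-2\delta)N,\qquad -2\delta N\le v_j\le1\qquad\text{for all }j.\tag{10}$$

*Step 2: changing the measure.* Restart time at a state satisfying (10), and let $\sigma$ be the exit time from $W_x$. Let $I$ be the set of bits where $x$ and $x'$ differ, and put $h=\prod_{i\in I}\kappa^{-u_i}\tau^{-v_i}$.

Define a law $Q$ by weighting each step up to $\sigma$ by its factor $R$. This is a probability law by Lemma 2. Clipping can only increase $h$. Hence, for $k\le\sigma$, the likelihood ratio satisfies

$$R_1\cdots R_k\le h(Z_k)/h(Z_0)\le\kappa^{dN}e^{O(\delta N)}.\tag{11}$$

Under $Q$, the bounded variables $\log R_k$ have conditional mean $E[R\log R]$, which is at least a positive constant. By Azuma's inequality and (11), there is a constant $t_2$ with $Q(\sigma\le t_2N)\to1$.

*Step 3: locating the exit.* Under $Q$, the coins remain independent given a positive sample. For $i\in I$, the coin of $u_i$ has probability $\kappa/(s-1+\kappa)>1/s$, and the coin of $v_i$ has probability $\tau/(s-1+\tau)<1/s$. The other coins are unchanged.

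Suppose that two literals $l,l'$ have the same value on $x$, and that the coin of $l$ is at least as likely as that of $l'$. In $W_x$ they receive the same upward increments. Since clipping is monotone and 1-Lipschitz, the gap $\Delta=(z_l-z_{l'})^+$ obeys

$$\Delta_{k+1}\le\big(\Delta_k+Y(B_{l'}-B_l)\big)^+.$$

The added term has nonpositive conditional mean. By Azuma's inequality and a union bound, its sum over every subinterval of $[0,\min(\sigma,t_2N)]$ is at most $N^{2/3}$, with $Q$-probability tending to 1. Together with (10), this gives, up to time $\sigma$,

$$u_i\le u_j+3\delta N,\qquad v_j\le v_i+3\delta N\qquad(i\in I,\ 1\le j\le n).\tag{12}$$

If $v_i<-3\delta N$ for some $i\in I$, then (12) makes all $v_j$ negative, so $C=C_x$. In such a state, $Q$ gives the sample $(x,0)$ probability $q(x)\tau^{-d}$, and gives $Y=1$ probability at most $s\theta$. The drift of $v_i$ is therefore at least $q(x)-\theta>0$. The same Azuma bound shows that $v_i\ge-4\delta N$ up to time $\sigma$, with $Q$-probability tending to 1.

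At time $\sigma$ some $u_j$ equals 1. By (12), $u_i\le4\delta N$ for all $i\in I$. Also $u_j\ge1$ and $v_j\le1$ for all $j$. So $Z_\sigma$ is $4\delta$-ready for $x'$, with $Q$-probability tending to 1.

By (11), the true probability of this event is at least $\kappa^{-dN}e^{-O(\delta N)}$. Forced steps now lead into $W_{x'}$. The total time is $O(N)$, and $\delta$ and $\varepsilon$ were arbitrary. ∎

### 3.5 Finding a pattern

**Lemma 6.** *Under the hypotheses of Theorem 2 or Theorem 3, the chain reaches $\bigcup_{x\in\mathcal G}W_x$ from every state within $N^2$ steps, with probability $\gtrsim1$.*

**Proof:** We treat the two settings separately.

**Setting (a).** We first claim that there is $c_0>0$ such that

$$A_l(C)\ge\theta+c_0\tag{13}$$

whenever $C$ is satisfiable, $l$ is not included in $C$, and $C$ is not the clause $C_x$ of a pattern.

The clause $C\wedge\bar l$ is satisfiable. If it covers an input with $q(x)>\theta$, the claim is immediate. The only other case arises in Theorem 3, when $C\wedge\bar l$ covers only $x^*$. Then $C$ also covers some $x\ne x^*$ with $l(x)=1$. So $A_l(C)\ge q(x^*)+p(x)>\theta$ by (6).

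Let $\gamma<1$ be the largest value of $p(x)/q(x)$ over non-patterns, or 0 if there are none. Put $c_1=\theta(1-\gamma)/(1+\gamma)$. Fix $0<\delta<1/4$ and $0<\varepsilon<c_1\delta/2$. Use Rule 2 with

$$t_1=1/c_0+2/c_1+2/\varepsilon.$$

We show that, for large $N$, every typical trajectory is at some time $4\delta$-ready for a pattern. Since $\varepsilon^2t_1=O(\varepsilon)$, Lemma 1 and forced steps then give the result.

Suppose not. Then there is a fluid path that is never $3\delta$-ready for a pattern and gives no weight to the clauses $C_x$, $x\in\mathcal G$. Let $S_i$ be the sum of the two fluid heights of bit $i$. Put

$$\overline S=\max_iS_i,\qquad \underline S=\min_iS_i,\qquad g=\alpha+\beta-2\theta.$$

By (7), $S_i'=g$ apart from protection and clipping.

*Step 1: some bit blinks.* For each bit take the smaller of its two heights, and let $m$ be the largest of these numbers. By (3), $m\le0$. If $m<0$, all weighted clauses are satisfiable, and (13) gives $m'\ge c_0$. So $m=0$ for all $t\ge1/c_0$. We consider only such times from now on.

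Some bit then has heights $\zeta_l=0\le\zeta_{\bar l}$, and it is unprotected. By (7) and (8),

$$\beta=\theta\ \text{ if }\zeta_{\bar l}>0,\qquad \alpha+\beta=2\theta\ \text{ if }\zeta_{\bar l}=0.\tag{14}$$

*Step 2: the lowest sum catches up.* By Step 1, $0\le\overline S\le1$. If $\overline S>0$, a maximizing bit is unprotected and has no literal at $-1$, so $\overline S'\le g$. If $\overline S=0$, the second case of (14) holds, so $\overline S'=0=g$.

If $\underline S<-\delta$, a minimizing bit is protected and has no literal at 1, so $\underline S'\ge g+2\varepsilon$. The difference $\underline S-\overline S$ lies in $[-3,0]$, and it then increases at rate at least $2\varepsilon$. This cannot last for time $2/\varepsilon$. Hence there is a time $t_2\in[1/c_0+2/c_1,\ t_1]$ with $\underline S(t_2)\ge-\delta$.

*Step 3: the motion while $\underline S\ge-3\delta$.* The literals false in an active input have heights at most 0. Its true literals therefore have heights at least $\underline S\ge-3\delta$. Since the path is never $3\delta$-ready for a pattern, no pattern is active. Thus $\alpha\le\gamma\beta$, and both cases of (14) give

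$$\alpha\le\theta-c_1,\qquad\beta\ge\theta,\qquad g\le0.$$

Every positive literal now falls at rate at least $c_1-\varepsilon\ge c_1/2$.

A literal at $-1$ has a positive negation, since $S_i\ge-3\delta$. It therefore has $a_l=\beta\ge\theta_l$. As its derivative is zero, its clipping term vanishes. Consequently $\underline S'\le g+2\varepsilon\le2\varepsilon$.

*Step 4: a contradiction.* Go backward in time from $t_2$. Since $2\varepsilon\cdot2/c_1<2\delta$, Step 3 shows that $\underline S>-3\delta$ throughout $[t_2-2/c_1,\ t_2]$. Positive literals fall at rate at least $c_1/2$ on this whole interval, so none is left at $t_2$.

As $\underline S(t_2)\ge-\delta$, all heights at time $t_2$ lie in $[-\delta,0]$. This state is $\delta$-ready for every pattern, which is a contradiction.

**Setting (b).** Fix a small $\delta>0$. We grow a set $K$ of literals that are true in a common pattern and have heights at least $\delta N$, starting from $K=\emptyset$.

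Suppose $|K|<n$, and consider fluid paths with $\varepsilon=0$. We claim that within a bounded time there are a pattern $x$ and a literal $l\notin K$ such that:

- the literals false in $x$ have heights at most 0;
- the literals of $K\cup\{l\}$ are true in $x$ and have heights at least 0.

Suppose that this has not yet happened and that the literals of $K$ are positive. Every active input then satisfies $K$, and its other true literals are negative. A zero literal is therefore false in every active input. If one exists, (8) gives $\beta=\theta$. If none exists, there is a single weighted clause. By (3) it covers an input of $\mathcal S$, so $\beta>\theta$.

For every literal,

$$a_l-\beta=\sum_Cw_C\big(p(C\wedge l)-q(C\wedge l)\big)\ge0.$$

So no height decreases, and the literals of $K$ stay positive. Each active input has a true literal that is negative. The sum of all heights therefore rises at rate at least

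$$\alpha-\beta\ge\theta\min_{x\in\mathcal S}\big(p(x)/q(x)-1\big)>0.$$

This sum is bounded, which proves the claim.

By Lemma 1, with probability tending to 1 the chain reaches such a configuration, up to errors $\delta N$, in $O(N)$ steps. Then $O(\delta N)$ forced steps toward $x$ allow us to add $l$ to $K$. After $n$ rounds a pattern is held. The total probability is $e^{-O(\delta N)}$, and $\delta$ was arbitrary. ∎

### 3.6 Proofs of the theorems

Write $G_H(U)=H\pi_H(U)$ for the expected number of visits to $U$ before time $H$.

**Lemma 7.** *Let $x$ be a pattern with $\eta(x)<1$ and $\lambda_x>1$. Let $U$ be disjoint from $W_x$. Suppose that from every state of $U$ the chain enters $W_x$ within $N^2$ steps with probability at least $f$. Then, for finite $H\ge N^2$,*

$$G_{3H}(W_x)\gtrsim f\,G_H(U)\min(H,\lambda_x^N).$$

*Moreover, $\pi(W_x)\gtrsim f\,\pi(U)\lambda_x^N$.*

**Proof:** Each visit to $U$ is followed within $N^2$ steps by an entrance to $W_x$ with probability at least $f$. A given entrance follows at most $N^2$ visits in this way. So the expected number of entrances before time $2H$ is at least $fG_H(U)/N^2$.

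Distinct entrances begin disjoint stays in $W_x$. By Lemma 3, the expected length of a stay, truncated at $H$, is $\gtrsim\min(H,\lambda_x^N)$. This proves the first bound. Dividing by $H$ and letting $H\to\infty$ gives the second. ∎

**Proof of Theorem 1:** For adjacent resolved patterns, Lemmas 5 and 7 together with (5) give

$$\pi(W_{x'})\rho_{x'}^{-N}\gtrsim\pi(W_x)\rho_x^{-N}.$$

Applying this along the path in both directions proves item 1. Item 2 follows in the same way from a single direct transition, since $\kappa^d\le\eta(x)/(1-\eta(x))$. Item 3 is Lemma 4. ∎

**Proof of Theorem 2:** All patterns are resolved. For adjacent patterns $x,x'$, Lemmas 5 and 7 give

$$G_{3H}(W_{x'})\gtrsim G_H(W_x)\,\rho_x^{-N}\min(H,\rho_{x'}^N).\tag{15}$$

It suffices to prove (4) uniformly for finite $H$. Put $M=\min(H,\rho_*^N)$.

*Upper bound.* If $\rho_x^N\ge M$, the claimed bound is 1. Otherwise, follow a simple path from $x$ toward a most accurate pattern. Stop at the first pattern $x'$ with $\rho_{x'}^N\ge M$, reached after $j\le2^n$ moves. Every earlier pattern on the path has $\rho^N<H$, so the intermediate factors in (15) cancel. We obtain

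$$3^jH\ge G_{3^jH}(W_{x'})\gtrsim G_H(W_x)\rho_x^{-N}M,$$

as required.

*States holding no pattern.* By Lemma 6, these states can be divided into sets $U_x$, $x\in\mathcal G$, such that $W_x$ is entered from $U_x$ within $N^2$ steps with probability $\gtrsim1$. Lemma 7 and the upper bound give

$$G_H(U_x)\min(H,\rho_x^N)\lesssim G_{3H}(W_x)\lesssim H\min(H,\rho_x^N)/M.$$

Hence $\pi_H(U_x)\lesssim1/M$.

*Lower bound.* Suppose first that $H\le\rho_*^N$. All initial heights equal 0 with probability $N^{-2n}$, and two forced steps then lead into $W_x$. Lemma 3 gives $G_H(W_x)\gtrsim\min(H,\rho_x^N)$.

Now suppose that $H>\rho_*^N$, and put $H'=\lfloor H/3^{2^n}\rfloor$. By the bound on states holding no pattern, some pattern $x'$ has $G_{H'}(W_{x'})\gtrsim H$. Apply (15) along a simple path from $x'$ to $x$. Since $H'\gtrsim\rho_*^N$, the intermediate factors again cancel. Thus

$$G_H(W_x)\gtrsim H\rho_{x'}^{-N}\rho_x^N\ge H(\rho_x/\rho_*)^N.\qquad∎$$

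**Proof of Theorem 3:** Every pattern $x\ne x^*$ is resolved. Lemmas 5 and 7, applied along a simple path from $x$ to $x^*$, give $\pi(W_x)\lesssim(\rho_x/\lambda_{x^*})^N$.

With the sets $U_x$ as above, Lemma 7 gives $\pi(U_x)\lesssim\pi(W_x)\lambda_x^{-N}\lesssim\lambda_{x^*}^{-N}$ for every pattern $x$. By hypothesis, all these bounds tend to zero. So $\pi(W_{x^*})\to1$. Since $q(x^*)<\theta$, Lemma 4 completes the proof. ∎

### 3.7 Consequences

**The depth of the automata.** Deeper automata are usually regarded as more robust to noise [3, Remark 2]. With a finite training budget, they can be too deep.

**Corollary 1.** *In Theorem 2, suppose that the patterns are not all equally accurate. Let $\rho_2$ be the second largest distinct value of $\rho_x$. Fix $\nu>0$ and take $N=\lceil\nu\log H\rceil$. The expected fraction of the first $H$ steps in which no most accurate pattern is held is $H^{-e(\nu)+o(1)}$, where*

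$$e(\nu)=\min(1,\nu\log\rho_*)-\min(1,\nu\log\rho_2).$$

*The exponent is largest at $\nu=1/\log\rho_*$, where it equals $1-\log\rho_2/\log\rho_*$. It vanishes for $\nu\ge1/\log\rho_2$.*

**Proof:** Sum (4) over the less accurate patterns and the states holding no pattern. ∎

**Arbitrary data.** The assumptions on support and connectedness can be met by changing only the training stream. Let $\eta_*=\max_{x\in\mathcal S}\eta(x)$, and fix $1/2<b_0<\eta_*$. Append a bit 0 to every input. With probability $\gamma$, replace the sample by a *decoy*: a uniform input on $n+1$ bits with an independent $\mathrm{Bernoulli}(b_0)$ label.

**Corollary 2.** *Take any data distribution with $\eta_*>1/2$, any sufficiently small $\gamma>0$, and any $s>2^{n+1}/(\gamma(1-b_0))$. In the long run, the TM trained with decoys holds an input $(x,0)$ with $\eta(x)=\eta_*$, except with probability exponentially small in $N$.*

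**Proof:** The new distribution has full support, and the bound on $s$ makes $q>\theta$ at every input. All inputs with last bit 1 are patterns, so the set of patterns is connected. For small $\gamma$, no accuracy equals $1/2$, and every most accurate pattern has the stated form. Theorem 2 applies. ∎

**Unbiased and biased data.** Suppose in Theorem 3 that $0<\eta(x)<1$ for all $x$, and that $x^*$ is no more frequent than any other input. Then $q(x^*)<q(x)$ for $x\ne x^*$, and $2q(x^*)<P(X=x^*)$. So the conditions on $s$ hold on a nonempty interval. This covers uniform inputs, and it covers an arbitrarily rare best pattern.

**The one-bit case.** We finally return to the notation of [3]: $a=\eta(1)$, $b=\eta(0)$ and $c=P(X=1)$, with $a>b>1/2$. That paper predicts convergence to IDENTITY when $s$ lies in an interval $(s_2,s_6)$ and outside the corresponding interval $(s_5,s_3)$ for NOT. In our notation these intervals are $q(1)<\theta<p(1)$ and $q(0)<\theta<p(0)$. The prediction overlooks that NOT survives, by blinking, when $s>s_3$.

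**Proposition 1.** *Let $n=1$, $b>1/2$ and $\theta<\min(q(0),p(1))$. Then*

$$\pi(C=\mathrm{IDENTITY})\lesssim\left(\frac{s\,a\,c}{b^2(1-c)^2\rho(b)}\right)^N.$$

**Proof:** Start from a state whose clause is IDENTITY. While the unnegated literal is included, its height is dominated by a walk that rises with probability $ac(s-1)/s$ and falls with probability $b(1-c)/s$. The ratio $r$ of these probabilities exceeds 1, because $\theta<p(1)$.

If the two probabilities are exchanged, the walk descends $N$ levels in $O(N)$ steps with probability tending to 1. Each such descent has likelihood ratio $r^{-N}$. So the literal becomes excluded within $O(N)$ steps with probability at least $r^{-N}/2$.

Next, suppose that $N+1$ consecutive samples equal $(0,1)$, and that the coin of the negated literal is 0 each time. This has probability $\big(b(1-c)(s-1)/s\big)^{N+1}$, and it leads into $W_0$. Lemma 7 now applies with $f\gtrsim\big(b^2(1-c)^2/(sac)\big)^N$ and $\lambda_0=\rho(b)$. ∎

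**Remark 1.** Take $a=0.99$, $b=0.9$ and $c=0.01$. Then $(s_2,s_6)=(91,9009)$ and $s_3=9.1$, so [3] predicts IDENTITY at $s=100$. Proposition 1 shows that its long-run probability is instead at most $0.7^N$ for large $N$. On the same data, Theorem 3 proves convergence to IDENTITY for all $164\le s<9009$. Thus the TM does have the ability claimed in [3], on a smaller window.

## 4 Conclusions

We have identified what a noisy TM clause optimizes when its granularity is fine enough to resolve the competing patterns. Blinking cancels their frequencies. Within a connected set of resolved patterns, the stationary weights follow a Gibbs law in $\log\rho(\eta)$ at inverse temperature $N$. This yields global selection of the most accurate pattern, the best depth for a given training budget, and a valid condition for capturing rare patterns on any number of bits.

The results concern one clause without a voting target. They are asymptotic in $N$, and the frequencies still affect the subexponential factors. The threshold on $s$ in Theorem 2 grows with the inverse frequency of the rarest input, so for balanced classes it is exponential in $n$ under full support. In setting (b) it does not depend on $n$. Between different connected components, and without decoys, we obtain only the bounds of Theorem 1. The exact weights of the components, selection at coarser granularity, and the effect of voting remain open.
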